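# Sharp Cross-domain Guarantees for Countering Misaligned Features, via Disjoint Occurrence under Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on biased data may rely on features that a human considers irrelevant. Wang et al. (2022) proposed to bound its target error by $R$, its source error under worst-case perturbation of these misaligned features. They assumed that the model copies one of two labeling functions on every sample it predicts correctly. We determine what $R$ guarantees with no assumption on the model.

- If the target features are independent given a latent context, the target error is at most $R$, even when most of the target lies outside the support of the source.
- For Lipschitz generative models with observation noise, and for high-temperature Ising models, it is bounded by a dimension-free power of $R$.
- For Gaussian features with condition number $\kappa$, we find the exact trade-off. The minimax target error for VC dimension $d$ and $n$ source samples is $(d/n)^{4\kappa/(\kappa+1)^2+o(1)}$.
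- If the misaligned features are unknown, $r$ rounds of countering the models' own evidence reduce the cost of the shift to order $\kappa\,\mathrm{KL}(\text{source}\,\|\,\text{target})/r$.

These results rest on new sharp extensions of the van den Berg–Kesten–Reimer inequality to dependent variables.

## 1 Introduction

Accuracy on a benchmark often fails to carry over to data that people regard as similar. In a well-known example, a classifier separates wolves from huskies by looking for snow (Ribeiro et al., 2016).

Wang et al. (2022) formalized a natural remedy. Suppose that we know the misaligned function $f_m$, here a snow detector. On each sample, we find its *active set*, a smallest set of features that fixes the value of $f_m$. We then require the model to be correct however those features are changed. Does passing this test on the source imply accuracy on the target?

There are three reasons for doubt. If the detector fires on any snowy patch, its active set is a single patch, so the other snowy patches are left in place. The active set also moves from image to image, so the features that remain form a biased sample. Finally, features are dependent, so unperturbed features carry information about perturbed ones. Wang et al. assume that, at each correctly predicted sample, the model behaves like the human's function or like $f_m$. A flexible model need not do either.

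In this paper, we answer the question for arbitrary models. The first two difficulties turn out to cost nothing. The third has a cost that is independent of the dimension and of the size of the active sets, and we compute it exactly for Gaussian features. We also handle multiple sources of misaligned features, which Wang et al. left open, and sources that nobody has identified.

The starting observation is that, when a model passes the test, its correctness and the value of $f_m$ are certified by disjoint sets of features. Such *disjoint occurrence* is a central notion in percolation theory. Our main technical contribution is to control it for dependent features.

## 2 Related Work

**Data Augmentation.** Worst-case augmentation is a form of adversarial training (Madry et al., 2018). Montasser (2026) and Hanneke and Shaeiri (2026) showed that its loss can be learned at the usual VC rates. Their guarantees concern perturbations of source samples, whereas ours concern a different distribution.

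Other methods mask the evidence that a model already uses (Huang et al., 2020; Asgari Taghanaki et al., 2022). Removing one shortcut can strengthen another (Li et al., 2023). Lin et al. (2023) and Alavi (2026) analyze multiple shortcuts in stylized models with a fixed list of spurious features.

**Disjoint Occurrence.** For product measures, van den Berg and Kesten (1985) proved $\mu(A\square B)\le\mu(A)\mu(B)$ for increasing events, and Reimer (2000) proved it for all events. The extensions to dependent measures that we know restrict either the events or their certificates:

- increasing events under certain negatively dependent measures (van den Berg and Jonasson, 2012; van den Berg and Gandolfi, 2013);
- certificates in different clusters (van den Berg and Gandolfi, 2013);
- spatially separated certificates (Alexander, 2002).

Muirhead (2023) uses Gaussian noise stability to decouple events on fixed sets of coordinates.

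**Relation to Previous Works.** Our inequalities allow arbitrary events and sample-dependent certificates, and they need no separation. The proofs borrow Reimer's counting lemma and his folding argument, the Gaussian knockoffs of Candès et al. (2018), and Borell's (1985) theorem. Lemma A.2 is a reverse hypercontractive estimate in the manner of F.-Y. Wang (1997) and Bobkov et al. (2001). The Ising representation follows Bauerschmidt and Bodineau (2019). For product measures, tail bounds on the number of disjoint occurrences appear in Baron and Kahn (2019).

## 3 Generalization Understanding of Countering Misaligned Features

**Roadmap.** We first describe the two domains. We then state the generalization bound and the inequalities behind it, compare it with domain adaptation, and show that its ingredients cannot be weakened. Proofs are in the appendix.

### 3.1 Notations & Background

Features lie in $\mathcal X=\prod_{i=1}^p\mathcal X_i$, with Borel sets $\mathcal X_i\subseteq\mathbb R$. A model is any Borel function $\theta:\mathcal X\to\{0,1\}$. Its source and target errors are $\epsilon_s(\theta)$ and $\epsilon_t(\theta)$.

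For $S\subseteq[p]$, let $[x]_S=\{z\in\mathcal X:z_S=x_S\}$. We say that $S$ *certifies* $f$ at $x$ if $f$ is constant on $[x]_S$. The misaligned function $f_m$ takes finitely many values. Its active set $\mathcal A(f_m,x)$ is any Borel choice of a certifying set; we do not need minimality. Define

$$\mathcal Q(x)=[x]_{[p]\setminus\mathcal A(f_m,x)},\qquad R(\theta)=\mathbf P_s\big(\exists z\in\mathcal Q(x):\theta(z)\ne y\big).$$

Thus $R(\theta)=\epsilon_s(\theta)+c(\theta)$, where $c(\theta)$ is the population version of the discrepancy of Wang et al.

Some link between the domains is necessary, and Theorem 3.1 of Wang et al. is false as printed for lack of one. Take $f_h=x_1$ as the human's function, $f_m=x_2\vee x_3$, and $\Theta=\{f_h,f_m\}$. Let the source be uniform on $\{000,111\}$ and the target uniform on $\{011,100\}$. Their assumptions hold, yet $R(f_m)=1/2$ and $\epsilon_t(f_m)=1$.

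We link the domains through an unobserved *context* $u$, which determines the label $y$ and has the same, arbitrary law in both domains. It may be the label alone, or the entire foreground object and its position. Given $u$, the features have law $\mu_u$ in the target and $\nu_u$ in the source.

For $\kappa\ge1$, call a law **$\kappa$-generated** if it can be sampled as follows.

1. Draw a Euclidean vector $\zeta$ with density $e^{-V}$, where $\nabla^2V\succeq I$. A standard Gaussian is an example.
2. Set $h=G(\zeta)\in\mathbb R^p$, where $G$ is $\sqrt{\kappa-1}$-Lipschitz.
3. Draw independent $v_i$ with laws $e^{h_iv-\Lambda_i(h_i)}\pi_i(dv)$, where the normalizers $\Lambda_i$ are finite and satisfy $\Lambda_i''\le1$ on $\mathbb R$.
4. Output $x_i=\tau_i(v_i)$, for arbitrary Borel maps $\tau_i:\mathbb R\to\mathcal X_i$.

Call a law **$\kappa$-Gaussian** if it arises by applying step 4 to a Gaussian vector $v$ whose covariance has condition number at most $\kappa$. Step 4 allows quantized features and constant features. Appendix A.3 verifies the following examples.

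| Law | $\kappa$-generated with |
|---|---|
| Any product measure | $\kappa=1$ |
| Any $\kappa$-Gaussian law | the same $\kappa$ |
| An $L$-Lipschitz network applied to a standard Gaussian, plus $N(0,\sigma^2I)$ noise | $\kappa=1+L^2/\sigma^2$ |
| Ising model $\propto e^{x^\top Jx/2+b^\top x}$ with $\beta=\lambda_{\max}(J)-\lambda_{\min}(J)<1$ | $\kappa=1/(1-\beta)$ |

We use these assumptions.

- **A1: Bounded Dependence.** Every $\mu_u$ is $\kappa$-generated.
- **A1G: Gaussian Dependence.** Every $\mu_u$ is $\kappa$-Gaussian.
- **A2: Shift through the Misaligned Function.** For some $M>1$ and functions $w_u$,
$$\frac{d\nu_u}{d\mu_u}(x)=w_u(f_m(x))\le M.$$

For example, suppose that $f_m$ agrees with the label half of the time in each target context, and that the source keeps only those samples. Then A2 holds with $M=2$. The learner does not need to know $u$, $\mu_u$, $w_u$, $\kappa$ or $M$.

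### 3.2 Generalization Error Bound for Arbitrary Models

Put $\rho=(\kappa-1)/(\kappa+1)$, and let $g_1,g_2$ be standard Gaussians with correlation $\rho$. With $\Phi$ the standard normal distribution function, define

$$\Gamma_\rho(a,b)=\Pr\big(g_1\le\Phi^{-1}(a),\ g_2\le\Phi^{-1}(b)\big),\qquad \Psi(\epsilon)=1-M\,\Gamma_\rho(1-\epsilon,1/M).$$

The function $\Psi$ is a convex increasing bijection of $[0,1]$. For fixed $\kappa$ and $M$,

$$\Psi(\epsilon)=\epsilon^{(\kappa+1)^2/(4\kappa)+o(1)}\qquad(\epsilon\to0).\tag{1}$$

**Theorem 3.1 (What Countering Guarantees).** *Assume A2, and let $\theta$ be any model.*

*(i) Under A1,*
$$\epsilon_t(\theta)\le M^{1-1/\kappa}\big(\epsilon_s(\theta)+c(\theta)\big)^{1/\kappa}.$$

*(ii) Under A1G,*
$$\epsilon_t(\theta)\le\Psi^{-1}\big(\epsilon_s(\theta)+c(\theta)\big).$$
*For every $\kappa$, $M$ and value of the target error, some instance attains equality in (ii).*

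At $\kappa=1$, both parts read $\epsilon_t\le\epsilon_s+c$, for every $M$. For a finite class, Hoeffding's inequality then gives the bound that Wang et al. sought. By (1), the exponent in (i) is optimal up to a factor of four.

The bound passes, with a factor $M'$, to any domain whose density relative to the target is at most $M'$. In the example above, the domain where $f_m$ always contradicts the label has $M'=2$.

We next state the underlying inequalities. Let $A_1\square\cdots\square A_r$ be the set of $x$ for which there are pairwise disjoint $S_1,\dots,S_r$ with $[x]_{S_j}\subseteq A_j$ for all $j$.

**Theorem 3.2 (Disjoint Occurrence under Dependence).** *For arbitrary Borel events:*

*(i) If $\mu$ is $\kappa$-generated, then*
$$\mu(A_1\square\cdots\square A_r)\le\prod_{j=1}^r\mu(A_j)^{1/\kappa}.$$
*No larger exponent is valid for all $r$, even for $\kappa$-Gaussian laws.*

*(ii) If $\mu$ is $\kappa$-Gaussian, then*
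$$\mu(A\square B)\le\Gamma_\rho\big(\mu(A),\mu(B)\big).$$
*Equality is attained for every $\kappa$ and every pair of probabilities.*

### 3.3 In Comparison to Transfer Bounds

Suppose that $f_m$ equals $y=f_h(x)$ throughout the source, but with probability only $1/M$ in the target, and that both functions lie in $\Theta$. The divergence term of Ben-David et al. (2010) is then at least $1-1/M$. No finite transfer exponent (Hanneke and Kpotufe, 2019) exists, since $f_m$ has zero source error and positive target error. The guarantee of Aaronson et al. (2026) requires sparse hypotheses and overlap on the features that they use.

The closest transfer result is that of Kalavasis et al. (2024), who also assume a bounded ratio $d\mathbf P_s/d\mathbf P_t\le M$. For log-concave targets and polynomials of degree $k$, they transfer the absolute error with a factor $(CkM)^k$. Theorem 3.1 uses the augmented loss, and in exchange it covers every classifier, with constants that do not depend on the classifier.

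### 3.4 Estimation of the Discrepancy

Evaluating $R$ requires a certifying set and a worst-case search. One might hope to perturb fewer features or to perturb at random. Both changes break the bound, already for independent features.

**Proposition 3.3.**

*(i) Suppose that $R$ is defined with a mask $S(x)$ that fails to certify $f_m$ at some point. Then there are a model and domains satisfying A2, and A1 with $\kappa=1$, for which $\epsilon_t>R$.*

*(ii) There are instances with $\kappa=1$ and $M=2$ in which the source error is zero, the error after uniformly resampling a smallest active set tends to zero, and the target error tends to $1/2$.*

Together with Theorem 3.1, part (i) characterizes the valid masks. The inequality $\epsilon_t\le R$ holds for all models and all independent targets under A2 if and only if the mask always certifies $f_m$.

## 4 Methods to Learn Cross-domain Robust Models

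### 4.1 Worst-case Training

We use Theorem 1 of Hanneke and Shaeiri (2026). For a class $\Theta$ of VC dimension $d$ and any perturbation map, their learner aggregates worst-case-trained models. From $n$ samples it returns $\widehat\theta$ such that, with probability at least $1-\delta$,

$$R(\widehat\theta)\le\Delta:=R^\star+C\left(\sqrt{\frac{R^\star\,(d+\ln(1/\delta))}{n}}+\frac{d+\ln(1/\delta)}{n}\right).\tag{2}$$

Here $R^\star=\inf_{\theta\in\Theta}R(\theta)$ and $C$ is universal. We have $R^\star=0$ if $y=f_h(x)$ for some $f_h\in\Theta$ whose active set avoids that of $f_m$ on the source. The output $\widehat\theta$ generally lies outside $\Theta$, so it matters that Theorem 3.1 holds for all models.

**Theorem 4.1 (Minimax Rate).**

*(i) Assume A2. With probability at least $1-\delta$, we have $\epsilon_t(\widehat\theta)\le M^{1-1/\kappa}\Delta^{1/\kappa}$ under A1, and $\epsilon_t(\widehat\theta)\le\Psi^{-1}(\min\{1,\Delta\})$ under A1G.*

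*(ii) Let $\kappa\ge1$, $M\ge2$ and $d,n\ge1$. There are a function $f_m$ and a class of VC dimension $d$ with the following property. For every learner using $n$ source samples, some pair of domains satisfying A1G, A2 and $R^\star=0$ gives*
$$\epsilon_t(\widehat\theta)\ge\tfrac1{32}\,\Psi^{-1}\big(\min\{1,d/n\}\big)$$
*with probability at least $1/16$.*

Since $\Psi^{-1}$ is concave, the two parts match up to universal constants in the realizable Gaussian case, at a small constant $\delta$. No other use of the source data and of $f_m$ improves on countering the active set. By (1), the rate is $(d/n)^{4\kappa/(\kappa+1)^2+o(1)}$.

### 4.2 Countering Unknown Misaligned Features

We now drop A2 and all knowledge of $f_m$. In each context the source is arbitrary, and we measure the shift by

$$K=\mathbb E_u\,\mathrm{KL}(\nu_u\|\mu_u).$$

This quantity can be finite when most of the target is unseen. If the source keeps any $1/M$ fraction of each context, then $K=\ln M$.

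An annotator may protect a set $H(x)$ of features, such as those of the foreground object. We require that, in each context $u$, almost surely $H(x)\subseteq H_u$ for some set $H_u$ of features that are constant under $\mu_u$. The choice $H\equiv\emptyset$ needs no annotator.

**Algorithm 1.** Set $U_0(x)=\emptyset$. For $j=1,\dots,r$:

1. Train $\theta_j$ against the perturbations $\mathcal Q_j(x)=[x]_{[p]\setminus U_{j-1}(x)}$.
2. If $\theta_j$ is constant on $\mathcal Q_j(x)$, choose a set $S_j(x)\subseteq[p]\setminus U_{j-1}(x)$ that certifies $\theta_j$ at $x$. Otherwise set $S_j(x)=\emptyset$.
3. Set $U_j(x)=U_{j-1}(x)\cup(S_j(x)\setminus H(x))$.

Return the majority vote of $\theta_1,\dots,\theta_r$.

Let $R_j=\mathbf P_s(\exists z\in\mathcal Q_j(x):\theta_j(z)\ne y)$. Let $\bar R$ and $\bar\epsilon$ be the averages of $R_j$ and $\epsilon_t(\theta_j)$ over $j$, and let $\mathrm{kl}$ denote the binary relative entropy.

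**Theorem 4.2 (The Cost of Unknown Shortcuts).** *Assume A1. However the models are trained, either $\bar\epsilon\le\bar R$ or*
$$\mathrm{kl}(\bar R\,\|\,\bar\epsilon)\le\frac{\kappa K}{r}.$$
*In particular, $\bar\epsilon\le2\bar R+3\kappa K/r$, and the majority vote has target error at most $2\bar\epsilon$. The factor $\kappa$ in the display cannot be lowered uniformly in $r$.*

Suppose that $y=f_h(x)$ with $f_h\in\Theta$, and that $H(x)$ certifies $f_h$. Then every round is realizable. Applying (2) to $n$ fresh samples per round gives, with probability at least $1-\delta$, target error

$$O\left(\frac{d+\ln(r/\delta)}{n}+\frac{\kappa K}{r}\right).$$

The annotator is consulted only about features in the sets $S_j(x)$. The number of rounds depends on the shift only through $K$, however many shortcuts that shift creates.

## 5 Discussion

**Several known sources need no new argument.** Take $f_m$ to be the tuple of all misaligned functions, and perturb the union of their active sets. At $\kappa=1$, Theorem 3.1 has no dependence on their number.

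**Adversarial robustness can replace prior knowledge.** If $f_m$ is unknown but has active sets of size at most $k$, then $R$ is at most the source error under arbitrary changes of $k$ features. Theorem 3.1 therefore turns $\ell_0$-robustness into cross-domain accuracy.

**The guarantees have limits.** The law of the context must be shared by the domains, and $\kappa$ may be large for real images. Computing $R$ can be hard, and a heuristic attack gives only a lower estimate. Without an annotator, Theorem 4.2 is useful only if the true evidence is redundant enough to keep $\bar R$ small. Under A1 alone, the best exponent in Theorem 3.1 lies between $1/\kappa$ and $4\kappa/(\kappa+1)^2$, and we have not determined it. We report no experiments.

## 6 Conclusion

We studied what a model gains by withstanding perturbations of its misaligned features. By extending disjoint occurrence inequalities to dependent variables, we obtained dimension-free target guarantees for arbitrary models. They are exact for Gaussian features and yield the minimax rate there. The same inequalities bound the number of rounds needed when the misaligned features are unknown.

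## A Proofs of Theoretical Results

Sets defined below by quantifying over $[x]_S$ are analytic or co-analytic, hence measurable for all completed measures. We write $\mu(f)=\int f\,d\mu$. Besides (2), we use three published results.

**F1** (Reimer, 2000; Proposition 1.2 in van den Berg and Gandolfi, 2013). For $A,B\subseteq\{0,1\}^p$,
$$|A\square B|\le|\{\sigma\in A:\bar\sigma\in B\}|,$$
where $\bar\sigma$ is $\sigma$ with every bit flipped.

**F2** (Borell, 1985; see Mossel and Neeman, 2015). Let $X,Y$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, where $0\le\rho<1$. For $[0,1]$-valued functions $f,g$,
$$\mathbb E f(X)g(Y)\le\Gamma_\rho(\mathbb Ef(X),\mathbb Eg(Y)).$$

**F3** (Bobkov and Ledoux, 2000; see Bobkov et al., 2001). If $\zeta$ has density $e^{-V}$ with $\nabla^2V\succeq I$, and $\phi$ is bounded and continuous, then
$$\mathbb E\exp\Big(\inf_\eta\big[\phi(\eta)+\tfrac12|\zeta-\eta|^2\big]\Big)\le\exp\big(\mathbb E\phi(\zeta)\big).$$

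### A.1 Lemma A.1 and Proof

For $x,\tilde x\in\mathcal X$ and $\sigma\in\{0,1\}^p$, let $x^\sigma$ take $\tilde x_i$ where $\sigma_i=1$ and $x_i$ elsewhere. A random pair $(x,\tilde x)$ is *swap-invariant* if $(x^\sigma,x^{\bar\sigma})$ has the law of $(x,\tilde x)$ for every $\sigma$.

**Lemma A.1.** *If $(x,\tilde x)$ is swap-invariant and $E\subseteq A\square B$, then*
$$\Pr(x\in E)\le\Pr(x\in A,\ \tilde x\in B).$$

*Proof.* For a fixed pair, put $A'=\{\sigma:x^\sigma\in A\}$ and $B'=\{\sigma:x^\sigma\in B\}$. If $\sigma'$ agrees with $\sigma$ on $S$, then $x^{\sigma'}\in[x^\sigma]_S$. Hence $x^\sigma\in E$ implies $\sigma\in A'\square B'$. By F1,

$$\sum_\sigma\mathbb I[x^\sigma\in E]\le\sum_\sigma\mathbb I[x^\sigma\in A,\ x^{\bar\sigma}\in B].$$

Take expectations and divide by $2^p$. ∎

Two independent samples from a product measure $\pi$ form a swap-invariant pair. Also, $A_1\square\cdots\square A_r\subseteq A_1\square(A_2\square\cdots\square A_r)$, using the set $S_2\cup\dots\cup S_r$ for the second event. Induction recovers the classical inequality

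$$\pi(A_1\square\cdots\square A_r)\le\prod_j\pi(A_j).\tag{3}$$

### A.2 Lemma A.2 and Proof

For a $\kappa$-generated law $\mu$, let $\mu_\zeta$ be the law of $x$ given $\zeta$. It is a product measure, and $\mu=\mathbb E\mu_\zeta$.

**Lemma A.2.** *If $f$ is bounded above and below by positive constants, then*
$$\mathbb E\ln\mu_\zeta(f)\ge\kappa\ln\mu(f^{1/\kappa}).$$
*Moreover, $\mathbb E\ln\mu_\zeta(E)\ge\kappa\ln\mu(E)$ for every event $E$.*

*Proof.* If $\kappa=1$, then $G$ is constant and equality holds. Let $\kappa>1$ and $q=\kappa/(\kappa-1)$. By composing $f$ with the maps $\tau_i$, we may assume that $x=v$. Put $\Lambda(h)=\sum_i\Lambda_i(h_i)$.

Fix latent points $\eta,\zeta$, and let $h=G(\eta)$, $a=G(\zeta)-G(\eta)$ and $\ell=d\mu_\zeta/d\mu_\eta$. Then

$$\ln\mu_\eta(\ell^q)=\Lambda(h+qa)-q\Lambda(h+a)+(q-1)\Lambda(h)\le\tfrac12q(q-1)|a|^2.$$

The inequality is the convexity of $t\mapsto t^2|a|^2/2-\Lambda(h+ta)$, applied at $0$, $1$ and $q$.

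The Lipschitz condition gives $(q-1)|a|^2\le|\zeta-\eta|^2$. By Hölder's inequality,

$$\mu_\zeta(f^{1/\kappa})=\mu_\eta(f^{1/\kappa}\ell)\le\mu_\eta(f)^{1/\kappa}\,e^{|\zeta-\eta|^2/2}.$$

Take the infimum over $\eta$ and then the expectation over $\zeta$. F3, with $\phi(\eta)=\kappa^{-1}\ln\mu_\eta(f)$, proves the first claim.

For the second, take $f=\mathbb I_E+\delta$ and let $\delta\downarrow0$, using monotone convergence. ∎

### A.3 The Examples and the Function $\Psi$

**Gaussian noise.** With $\pi_i=N(0,1)$, step 3 adds standard Gaussian noise to $h$. Taking $G=0$ and quantile maps $\tau_i$ gives every product measure. Dividing by $\sigma$ gives the network example. A covariance with condition number at most $\kappa$ can be scaled so that $I\preceq\Sigma\preceq\kappa I$; then take $G(\zeta)=(\Sigma-I)^{1/2}\zeta$. Means and scales are absorbed by the $\tau_i$.

**Ising models.** Adding a multiple of $I$ to the symmetric matrix $J$ does not change the measure, so assume $0\preceq J\preceq\beta I$. Put $G(\zeta)=b+J^{1/2}\zeta/\sqrt{1-\beta}$. On $\mathbb R^p\times\{\pm1\}^p$, consider the joint density proportional to

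$$\exp\Big(-\frac{|\zeta|^2}{2(1-\beta)}+G(\zeta)^\top v\Big).$$

Integrating out $\zeta$ gives the Ising measure. Given $\zeta$, the spins are independent with $\Lambda_i=\ln\cosh$, so $\Lambda_i''\le1$. Up to a constant, the potential of $\zeta$ is

$$V(\zeta)=\frac{|\zeta|^2}{2(1-\beta)}-\sum_i\ln\cosh G_i(\zeta).$$

Thus $\nabla^2V\succeq(I-J)/(1-\beta)\succeq I$. The squared Lipschitz constant of $G$ is $\beta/(1-\beta)=\kappa-1$.

**Properties of $\Psi$.** The derivative

$$\partial_a\Gamma_\rho(a,b)=\Phi\left(\frac{\Phi^{-1}(b)-\rho\,\Phi^{-1}(a)}{\sqrt{1-\rho^2}}\right)$$

is positive and nonincreasing in $a$. So the symmetric function $\Gamma_\rho$ is concave in each variable, and $\Psi$ is convex and strictly increasing. Since $\Psi(0)=0$ and $\Psi(1)=1$, we also have $\Psi(\epsilon)\le\epsilon$.

Put $a_0=\Phi^{-1}(1/M)$ and $t=\Phi^{-1}(1-\epsilon)$. Then

$$\Psi(\epsilon)=\Pr(g_2>t\mid g_1\le a_0),\qquad\Psi'(\epsilon)=M\,\Phi\left(\frac{a_0-\rho t}{\sqrt{1-\rho^2}}\right).\tag{4}$$

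As $\epsilon\to0$, we have $t^2=(2+o(1))\ln(1/\epsilon)$, so $\Psi'(\epsilon)=\epsilon^{\rho^2/(1-\rho^2)+o(1)}$. Integrating gives (1), because $1/(1-\rho^2)=(\kappa+1)^2/(4\kappa)$.

### A.4 Theorem 3.2 and Proof

*Proof of (i).* Let $E=A_1\square\cdots\square A_r$, and assume $\mu(E)>0$. Lemma A.2, inequality (3) and Jensen's inequality give, in turn,

$$\kappa\ln\mu(E)\le\mathbb E\ln\mu_\zeta(E)\le\sum_j\mathbb E\ln\mu_\zeta(A_j)\le\sum_j\ln\mu(A_j).$$

For sharpness, take $\mu=N(0,\,I+\frac{\kappa-1}{r}\mathbf 1\mathbf 1^\top)$ on $\mathbb R^r$ and $A_j=\{x_j>t\}$. Then $E=\bigcap_jA_j$. Let $s_r=1+(\kappa-1)/r$ be the variance of $x_j$. As $t\to\infty$,

$$-\ln\mu(E)\le(1+o(1))\frac{rt^2}{2\kappa},\qquad-\ln\mu(A_j)=(1+o(1))\frac{t^2}{2s_r}.\tag{5}$$

The first estimate follows by integrating the density over $[t,t+1]^r$. Any valid exponent is therefore at most $s_r/\kappa$, which tends to $1/\kappa$. ∎

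*Proof of (ii).* Assume that $v\sim N(0,\Sigma)$ with $I\preceq\Sigma\preceq\kappa I$. Put $T=I-(1+\rho)\Sigma^{-1}$. Its eigenvalues lie between $-\rho$ and $1-(1+\rho)/\kappa=\rho$.

Let $X,\tilde X$ be jointly Gaussian standard vectors with cross-covariance $T$. Set $v=\Sigma^{1/2}X$ and $\tilde v=\Sigma^{1/2}\tilde X$. Both have covariance $\Sigma$, and their cross-covariance is $\Sigma-(1+\rho)I$. These matrices agree off the diagonal, so exchanging $v_i$ and $\tilde v_i$ preserves the joint law. Applying the $\tau_i$ gives a swap-invariant pair $(x,\tilde x)$. By Lemma A.1,

$$\mu(A\square B)\le\Pr(x\in A,\ \tilde x\in B).$$

If $\rho=0$, the two vectors are independent and we are done. Otherwise, realize the pair as

$$\tilde X=(T/\rho)\,Y+(I-T^2/\rho^2)^{1/2}Z,$$

where $(X,Y)$ is as in F2 and $Z$ is an independent standard Gaussian vector. Put $f(X)=\mathbb I[x\in A]$ and $g(Y)=\Pr(\tilde x\in B\mid Y)$. Their means are $\mu(A)$ and $\mu(B)$, and $\Pr(x\in A,\tilde x\in B)=\mathbb Ef(X)g(Y)$. F2 completes the bound.

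For equality, take $x=(g_1,g_2)$, whose covariance has condition number $(1+\rho)/(1-\rho)=\kappa$. Let $A=\{g_1\le\Phi^{-1}(a)\}$ and $B=\{g_2\le\Phi^{-1}(b)\}$. ∎

### A.5 Theorem 3.1 and Proof

*Proof.* Fix a context $u$, and write $\mu=\mu_u$. Define

$$A=\{x:\theta(x)=y\},\qquad\epsilon_u=\mu(A^c),\qquad F=\{x:\mathcal Q(x)\not\subseteq A\}.$$

Then $\epsilon_t=\mathbb E_u\epsilon_u$ and $R=\mathbb E_u\nu_u(F)$. Let $B_s=\{x:w_u(f_m(x))>s\}$. By A2,

$$\nu_u(F)=\int_0^M\mu(B_s\cap F)\,ds,\qquad\int_0^M\mu(B_s)\,ds=1.\tag{6}$$

Take $x\in B_s\setminus F$ and $S=\mathcal A(f_m,x)$. Since $S$ certifies $f_m$, we have $[x]_S\subseteq B_s$. Since $x\notin F$, we have $[x]_{[p]\setminus S}\subseteq A$. Hence

$$B_s\setminus F\subseteq A\square B_s.\tag{7}$$

(i) By (3) and (7), $\mu_\zeta(B_s\cap F)\ge\mu_\zeta(B_s)\mu_\zeta(A^c)$. Jensen's inequality and Lemma A.2 give

$$\mu(B_s\cap F)\ge\exp\big(\mathbb E\ln\mu_\zeta(B_s)+\mathbb E\ln\mu_\zeta(A^c)\big)\ge\mu(B_s)^\kappa\,\epsilon_u^\kappa.$$

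By (6) and convexity, $\nu_u(F)\ge M^{1-\kappa}\epsilon_u^\kappa$. Averaging over $u$ and using convexity again gives $R\ge M^{1-\kappa}\epsilon_t^\kappa$.

(ii) By (7) and Theorem 3.2(ii),

$$\mu(B_s\cap F)\ge\mu(B_s)-\Gamma_\rho\big(1-\epsilon_u,\mu(B_s)\big).$$

Integrate using (6) and the concavity of $\Gamma_\rho$ in its second variable. This gives $\nu_u(F)\ge\Psi(\epsilon_u)$. Since $\Psi$ is convex, $R\ge\Psi(\epsilon_t)$.

For equality, take one context with $y=1$ and $x=(g_1,g_2)$. Let $f_m=\mathbb I[g_1\le a_0]$, with active set $\{1\}$, and condition the source on $f_m=1$. The model $\theta=\mathbb I[g_2\le\Phi^{-1}(1-\epsilon)]$ has $\epsilon_t=\epsilon$, and $R=\Psi(\epsilon)$ by (4). ∎

### A.6 Proposition 3.3 and Proof

*Proof.* Both examples use one context, with $y=1$.

(i) Choose $x$ and $x'\in[x]_{S(x)}$ with $f_m(x')\ne f_m(x)$. Let $\mu$ be uniform on the box $\prod_i\{x_i,x_i'\}$, and let $\nu$ be $\mu$ conditioned on $f_m=f_m(x)$. Let $\theta$ be the indicator of $[x]_{[p]\setminus S(x)}$.

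All points of the box agree with $x$ on $S(x)$, so $x$ is the only point of the box where $\theta=1$. The model withstands every perturbation at $x$. Therefore

$$1-R=\nu(\{x\})>\mu(\{x\})=1-\epsilon_t.$$

(ii) Let $p$ be odd, $\mu$ uniform on $\{0,1\}^p$, and $f_m$ the majority function. Condition the source on $f_m=1$, and use the first $(p+1)/2$ ones as the active set. Let $\theta(x)=0$ exactly when $3p/8<\sum_ix_i<p/2$.

The source error is zero, and the target error tends to $1/2$. After resampling the active set, the sum is $p/4+O(\sqrt p)$ in probability. The error after resampling therefore tends to zero. ∎

### A.7 Theorem 4.1 and Proof

*Proof.* Part (i) follows from (2) and Theorem 3.1.

For (ii), use features $(x_0,x_1,x_2,x_3)\in[d]\times\{0,1,2\}\times\{0,1\}^2$. Let $f_m(x)=x_1$, with active set $\{1\}$. For $b\in\{2,3\}^d$, put $\theta_b(x)=x_{b(x_0)}$. These $2^d$ models shatter the points $(i,2,0,1)$, so they form a class of VC dimension $d$.

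Choose $\eta$ with $\Psi(\eta)=\frac12\min\{1,d/n\}$, and put $t=\Phi^{-1}(1-\eta)$. The context $(i,y)$ is uniform on $[d]\times\{0,1\}$. The target indexed by $b$ is defined as follows.

- Set $x_0=i$ and $x_{b(i)}=y$.
- Set $x_1=y$ if $g_1\le a_0$, and $x_1=2$ otherwise.
- Set the remaining feature to $y$ if $g_2\le t$, and to $1-y$ otherwise.

Given the context, these are coordinatewise functions of $g_1$, $g_2$ and two further independent standard Gaussians. So A1G holds. The source conditions on $x_1=y$, so A2 holds. Also $R(\theta_b)=0$.

Draw $b$ uniformly. Call an index $i$ *revealed* if some training sample has $x_0=i$ and $x_2\ne x_3$. By (4), this has probability at most $n\Psi(\eta)/d\le1/2$. Every other sample has the form $(i,y,y,y)$, with a probability that does not depend on $b$. Given the training data, $b(i)$ is therefore uniform for each unrevealed $i$.

The target event $\{g_1>a_0,\ g_2>t\}$ has probability $\eta-\Psi(\eta)/M$, which lies in $[\eta/2,\eta]$. On this event, given $i$, the feature vector is uniform on $\{(i,2,0,1),(i,2,1,0)\}$, whatever $b$ is. Changing $b(i)$ flips the label of both points.

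Let $Z$ be the contribution of this event to the learner's target error. Then $Z\le\eta$, and

$$\mathbb EZ\ge\frac12\cdot\frac12\cdot\frac\eta2=\frac\eta8.$$

Hence $\Pr(Z\ge\eta/16)\ge1/16$, and the same holds for some fixed $b$. By concavity of $\Psi^{-1}$, we have $\eta\ge\frac12\Psi^{-1}(\min\{1,d/n\})$. ∎

### A.8 Theorem 4.2 and Proof

*Proof.* Assume $K<\infty$, and fix a context $u$ with $\nu_u\ll\mu_u$. Let $x^\circ$ be $x$ with the features in $H_u$ replaced by their constant values. Almost surely under both measures, $x^\circ=x$ and $H(x)\subseteq H_u$.

Put $A_j=\{x:\theta_j(x^\circ)=y\}$. For $J\subseteq[r]$, let $E_J$ be the event that the $A_j$ with $j\in J$ occur disjointly, with $E_\emptyset=\mathcal X$. Let $N(x)=\max\{|J|:x\in E_J\}$.

Suppose that $\theta_j=y$ on all of $\mathcal Q_j(x)$. If $z$ agrees with $x$ on $S_j(x)\setminus H(x)$, then $z^\circ$ agrees with $x$ on $S_j(x)$, so $z\in A_j$. The sets $S_j(x)\setminus H(x)$ are pairwise disjoint by construction. So $N(x)$ is at least the number of such $j$, and

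$$\mathbb E_u\,\nu_u(N)\ge r(1-\bar R).\tag{8}$$

Let $\lambda\ge0$. The family $\{J:x\in E_J\}$ is closed under taking subsets, so

$$e^{\lambda N(x)}\le\sum_{J\subseteq[r]}(e^\lambda-1)^{|J|}\,\mathbb I[x\in E_J].$$

Write $\mu_u=\mathbb E\mu_\zeta$. By (3),

$$\mu_\zeta(e^{\lambda N})\le\prod_j\big(1+(e^\lambda-1)\mu_\zeta(A_j)\big).$$

Lemma A.2 and Jensen's inequality now give

$$\kappa\ln\mu_u(e^{\lambda N/\kappa})\le\sum_j\ln\big(1+(e^\lambda-1)\mu_u(A_j)\big).$$

The entropy inequality states that $\nu_u(\varphi)\le\mathrm{KL}(\nu_u\|\mu_u)+\ln\mu_u(e^\varphi)$. Apply it with $\varphi=\lambda N/\kappa$, average over $u$, and use (8) and the concavity of the logarithm:

$$\lambda(1-\bar R)-\ln\big(1+(e^\lambda-1)(1-\bar\epsilon)\big)\le\frac{\kappa K}{r}.$$

If $\bar\epsilon>\bar R$, the supremum of the left side over $\lambda\ge0$ is $\mathrm{kl}(\bar R\|\bar\epsilon)$. This proves the main bound.

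For $b>a$, we have $\mathrm{kl}(a\|b)\ge(b-a)^2/(2b)$. With $s=\kappa K/r$, it follows that

$$\bar\epsilon\le\bar R+\sqrt{2\bar Rs}+2s\le2\bar R+3s.$$

The majority vote errs only if at least half of the models err, so its error is at most $2\bar\epsilon$.

For sharpness, use the example in (5), with $y=1$, $\theta_j=\mathbb I_{A_j}$, $S_j=\{j\}$ and source $\mu(\cdot\mid E)$. Then $\bar R=0$, $\mathrm{kl}(0\|\bar\epsilon)=-\ln\mu(A_1)$ and $K=-\ln\mu(E)$. By (5), any factor that replaces $\kappa$ is at least $\kappa/s_r$, which tends to $\kappa$. ∎
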